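\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\RT}{\mathit{RT}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\begin{document}
\title{Timing-Anomaly-Free Scheduling on Heterogeneous Systems with Near-Optimal Slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler is free of strict timing anomalies if shorter execution times never set back the progress of any task. Zhu et al.\ recently obtained this property for a non-preemptive DAG on a heterogeneous platform. Their Deterministic Dynamic Execution (DDE) fixes the processor type of each task and a total start order. Their theorem does not limit the parallelism that these constraints destroy.

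This paper obtains the same property together with a nearly optimal limit on that loss. Fix an assignment of the $n$ tasks to types. Let type $k$ have $m_k$ instances, let its tasks have width $w_k$, and let $\Lambda$ be the sum of $w_k/m_k$ over the types with $w_k>m_k$. We construct, in polynomial time, an anomaly-free scheduler whose response time in every execution is at most $\max\{1,\Lambda\}\,n^{o(1)}$ times the clairvoyant optimum for that assignment. For bounded $\Lambda$ the factor is $O(\log^2 n)$, whereas DDE can lose $\Omega(\sqrt n)$ under every start order already at $\Lambda=2$. For every integer $\Lambda\ge2$, no deterministic scheduler free of strict anomalies can guarantee a factor below $\Lambda$. If each type with $w_k>m_k$ has at least two instances and the number of types is fixed, our guarantee can be combined with a response time within a constant factor of any given DDE scheduler.
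\end{abstract}

\section{Introduction}
Real-time applications on heterogeneous platforms are often described by a directed acyclic graph (DAG) of non-preemptive tasks whose execution times are known only up to intervals. Greedy dispatching uses such a platform well, but it suffers from \emph{timing anomalies} (TAs): a task that finishes early can delay other tasks~\cite{graham}. A simulation with worst-case execution times (WCETs) then fails to bound the worst-case response time (WCRT).

Zhu et al.~\cite{zhu} remove TAs by two constraints. Each task is tied to one processor type, and tasks start in a fixed total order. Their main theorem \cite[Theorem~3]{zhu} states that the resulting scheduler, DDE, is \emph{strictly TA-free}: an execution that is ahead of another one, and has no longer tasks left to start, stays ahead. One simulation therefore gives the exact WCRT.

That theorem leaves two questions. First, the constraints are only sufficient, so it is not clear which of them are needed. Second, it says nothing about speed. Executing the tasks one at a time is also strictly TA-free, and we show that DDE can be essentially that slow, whichever order is chosen. A useful guarantee is difficult to obtain because the constraints must be fixed before the execution times are seen, while the critical path changes from one execution to the next.

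We address both questions. We replace the total order by a weaker constraint and then choose that constraint so that it suits all execution times at once. The resulting scheduler, \emph{Phase-Ordered Execution} (POE), runs the DAG as a sequence of phases. Each phase fits on the platform, and every set of mutually independent tasks is spread over few phases. We measure its quality by the \emph{slowdown}, the largest ratio of its response time to that of a clairvoyant schedule using the same types. The relevant parameter is the oversubscription $\Lambda$, defined in~\eqref{eq:Lambda}. The contributions are as follows.
\begin{itemize}
\item \emph{A weaker constraint.} Fixed types and any monotone enabling rule give strict TA-freedom (Theorem~\ref{thm:free}). This contains the theorem of~\cite{zhu}. Among deterministic schedulers that are TA-free for all positive execution times, fixed types are necessary and enabling rules lose nothing (Theorem~\ref{thm:converse}). Both statements adapt the theory of preselective policies~\cite{ir,rad}.
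\item \emph{The main result.} For every DAG and every type assignment, POE is computable in polynomial time, is strictly TA-free, and has slowdown at most $\max\{1,\Lambda\}\,n^{o(1)}$ (Theorem~\ref{thm:main}).
\item \emph{Compatibility with DDE.} If each oversubscribed type has at least two instances, the guarantee can be kept while staying within a factor $2K+1$ of any given DDE scheduler, where $K$ is the number of such types (Theorem~\ref{thm:both}).
\item \emph{Lower bounds.} On some two-type systems with $g$ instances of the scarce type, every deterministic strictly TA-free scheduler has slowdown essentially $\Lambda$ or more, and DDE has slowdown essentially $g\Lambda$ (Theorem~\ref{thm:lower}). On $m$ identical processors the unavoidable slowdown approaches $m$ on some DAGs (Theorem~\ref{thm:homog}).
\end{itemize}

\section{Preliminary \& Motivation}
We describe the system and the performance measure, and then show how a total start order wastes processors.

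\subsection{Heterogeneous System and Task Model}
The platform has $m_k\ge1$ identical instances of each processor type $k$. The application is a DAG on a set $V$ of $n\ge2$ non-preemptive tasks, released at time $0$. We write $u\prec v$ if $u$ is an ancestor of $v$. Each task $v$ has a set of eligible types. On an eligible type $k$ it takes a time $x_{v,k}>0$ between its best-case execution time and its WCET. The vector $x$ of all these values specifies an execution.

A \emph{chain} is a set of pairwise comparable tasks, and an \emph{antichain} is a set of pairwise incomparable tasks. The \emph{width} of a set is the size of its largest antichain. We use Dilworth's theorem: a set of width $w$ can be partitioned into $w$ chains~\cite{dilworth}, and such a partition can be found in polynomial time~\cite{fulkerson}.

An \emph{allocation pattern} $\tau$ assigns an eligible type to each task. Once $\tau$ is fixed, we write $x_v=x_{v,\tau(v)}$ and let $w_k$ be the width of the set of tasks assigned to type $k$. Type $k$ is \emph{oversubscribed} if $w_k>m_k$. The \emph{oversubscription} of the system is
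\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{k:\,w_k>m_k}\frac{w_k}{m_k}.
\end{equation}
Either $\Lambda=0$ or $1<\Lambda\le n$. Throughout, logarithms are binary and $\lambda=1+\log n\ge2$.

\subsection{WCRT and Slowdown}
For a given scheduler, let $s_v(x)$ and $f_v(x)$ be the start and finish times of $v$. The response time is $\RT(x)=\max_v f_v(x)$, and the WCRT is its supremum over $x$.

Let $L(x)$ be the largest total execution time of a chain. Let $\OPT(x)\ge L(x)$ be the least response time of a schedule that knows $x$ and follows $\tau$. The \emph{slowdown} of a scheduler following $\tau$ is
\[
\sup_x\ \RT(x)/\OPT(x).
\]
The benchmark has to use the same types. Otherwise a single task, whose faster type is not known in advance, would already make the ratio unbounded.

\subsection{Motivation}
Take two independent chains $a_1\prec b_1$ and $a_2\prec b_2$ on two identical processors. A total start order puts one of the second tasks first, say $b_1$. If $a_1$ and $b_2$ are long and the other two tasks are short, then $b_2$ waits for $a_1$ beside an idle processor. The response time nearly doubles, although no two tasks ever compete for a processor. Section~\ref{sec:eval} repeats this effect along many chains.

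A scheduler that always keeps some processor busy satisfies $\RT(x)\le wL(x)$, where $w$ is the width of the DAG, by Dilworth's theorem. Our aim is to replace the width in this trivial bound by the width \emph{per available instance}, without creating TAs.

\section{System Modeling}
We use the progress model of~\cite{zhu}. A task passes through the stages
\[
\texttt{Block}\sqsubset\texttt{Ready}\sqsubset\texttt{Exec}\sqsubset\texttt{Finish},
\]
and it leaves \texttt{Block} when all its ancestors have finished. A state records the stage of every task and the remaining time of every executing task. We write $c\sqsubseteq c'$ if each task is either at a later stage in $c'$, or at the same stage with no more remaining time. The state $c^x(t)$ of execution $x$ is recorded after the completions at time $t$ and before the starts at time $t$. The set of tasks finished by time $t$ is $F^x(t)$. Time may be continuous or discrete.

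A \emph{scheduler} is deterministic and finishes all tasks in every execution. It may use the DAG, the intervals, a clock and the whole observed history, and it may leave processors idle. It learns an execution time only when the task finishes. Hence it has the following property.
\begin{itemize}
\item[(P)] If $v$ has not finished on type $k$ by time $t$, then increasing $x_{v,k}$ changes no decision made at or before $t$.
\end{itemize}

\section{Definition of Strict Timing Anomaly}
We restate the condition of \cite[Definition~2]{zhu} in terms of execution vectors.

\begin{definition}\label{def:free}
A scheduler is \emph{strictly TA-free} if the following holds for all executions $x,y$ and all times $t_1,t_2$. Suppose that $c^y(t_1)\sqsubseteq c^x(t_2)$, and that $x_{v,k}\le y_{v,k}$ for all $k$ and all tasks $v$ not yet started in $c^y(t_1)$. Then
\[
c^y(t_1+t)\sqsubseteq c^x(t_2+t)\qquad\text{for all }t\ge0.
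\]
\end{definition}

Taking $t_1=t_2=0$ shows that such a scheduler is \emph{monotone}:
\begin{equation}\label{eq:mono}
x\le y\ \Longrightarrow\ s_v(x)\le s_v(y)\text{ and }f_v(x)\le f_v(y)
\end{equation}
for all $v$. In particular, its WCRT is attained when all tasks take their WCETs. Our positive results establish Definition~\ref{def:free} in full. Our converse and lower bounds assume only~\eqref{eq:mono}.

\section{Constraints \& Proofs of Timing-Anomaly Freedom}
This section keeps the first constraint of DDE, weakens the second, and shows in what sense nothing more can be gained.

\subsection{TA-Freedom under Monotone Enabling}
\textbf{Constraint 1} (Fixed types). Each task $v$ runs on an instance of type $\tau(v)$, for a fixed allocation pattern $\tau$.

An \emph{enabling rule} maps each set $F\subseteq V$ to a set $A(F)\subseteq V$ such that:
\begin{itemize}
\item[(A1)] all ancestors of a task in $A(F)$ lie in $F$;
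\item[(A2)] $F\subseteq F'$ implies $A(F)\subseteq A(F')$;
\item[(A3)] $A(F)\setminus F$ has at most $m_k$ tasks of each type $k$;
\item[(A4)] $A(F)\setminus F$ is nonempty if $F\ne V$.
\end{itemize}
By (A1), $A(F)\setminus F$ is an antichain. So (A3) holds automatically for types that are not oversubscribed.

\textbf{Constraint 2$'$} (Monotone enabling). For a fixed enabling rule $A$, each task $v$ starts at the first time $t$ with $v\in A(F^x(t))$.

These constraints define a scheduler. Precedence is respected by (A1). By (A2), the tasks executing just after time $t$ lie in $A(F^x(t))\setminus F^x(t)$, so (A3) provides instances for them. By (A4), some task executes until all have finished.

DDE is a special case. Let $O$ be a total order extending $\prec$. Define $A_O(F)$ as the longest prefix of $O$ in which every task has all its ancestors in $F$, and which has at most $m_k$ tasks of each type $k$ outside $F$. Then (A1)--(A3) are immediate, and the first task of $O$ outside $F$ witnesses (A4). This rule starts the next task of $O$ as soon as it is ready and an instance of its type is free, which is what DDE does.

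We need one comparison lemma, proved in the appendix.

\begin{lemma}[Comparison]\label{lem:cmp}
Place a run of a rule $A$ and a reference schedule $S$ on a common clock, both having begun by time $0$. Suppose that:
\begin{itemize}
\item[(a)] each task $v$ that $S$ starts before time $0$ finishes in the run by time $\max\{0,f_v^S\}$;
\item[(b)] each other task $v$ takes no longer in the run than in $S$, and lies in $A(F^S(s_v^S))$.
\end{itemize}
Then every task in (b) starts and finishes in the run no later than in $S$.
\end{lemma}

\begin{theorem}\label{thm:free}
Under Constraints 1 and 2$'$, the scheduler is strictly TA-free.
\end{theorem}
\begin{proof}
Take $x,y,t_1,t_2$ as in Definition~\ref{def:free}, and shift the two clocks so that $t_1=t_2=0$. Apply Lemma~\ref{lem:cmp} to the run on $x$, with the run on $y$ as reference. Condition (a) follows from $c^y(0)\sqsubseteq c^x(0)$. Condition (b) follows from the two constraints and the assumption on $x$ and $y$.

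Thus, at every $t\ge0$, a task that has started or finished under $y$ has also done so under $x$. Since $F^y(t)\subseteq F^x(t)$, the same holds for leaving \texttt{Block}. A task executing in both runs finishes no later under $x$, so it has no more remaining time. Hence $c^y(t)\sqsubseteq c^x(t)$.
\end{proof}

\subsection{The Converse}
Enabling rules, including DDE, remain monotone when execution times leave their intervals. Among schedulers with this property they lose nothing. The second assertion below is the classical argument for preselective policies~\cite{rad} in our notation. The first extends it to the choice of types.

\begin{theorem}\label{thm:converse}
Suppose a scheduler is defined and monotone for all positive execution times. Then it satisfies Constraint 1. Moreover, some enabling rule with the same pattern starts and finishes every task no later than this scheduler, in every execution.
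\end{theorem}
\begin{proof}
Let $x\le z$, and suppose $v$ runs on type $k$ under $x$ but not under $z$. Raise entry $(v,k)$ of both vectors to some $H>\max\{z_{v,k},f_v(z)\}$. By (P), $v$ still starts on type $k$ in the first execution, so it finishes no earlier than $H$. The second execution is unchanged. This contradicts~\eqref{eq:mono}. Any two vectors have a common upper bound, so the type of $v$ is constant.

Now define
\[
A(F)=\{v:\ F^x(s_v(x))\subseteq F\text{ for some }x\}.
\]
Properties (A1) and (A2) are clear. For (A4), take any execution and a task outside $F$ that starts first among such tasks. All tasks finished by then lie in $F$.

For (A3), suppose $v_0,\dots,v_{m_k}\in A(F)\setminus F$ are distinct tasks of type $k$, with witnesses $x^0,\dots,x^{m_k}$. Choose $H$ larger than all entries of the witnesses and all times $s_{v_i}(x^i)$. Let $z$ equal $\min_i x^i$ on the tasks of $F$, and $H$ elsewhere. By (P), raising the entries of $x^i$ outside $F$ to $H$ does not move the start of $v_i$. The raised vector is at least $z$, so $s_{v_i}(z)<H$. Under $z$, all $m_k+1$ tasks therefore start before $H$ and finish no earlier than $H$, which is impossible.

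So $A$ is an enabling rule. Apply Lemma~\ref{lem:cmp} with the given scheduler as reference.
\end{proof}

\section{Phase-Ordered Execution and Constraint Design}
We now construct an enabling rule with small slowdown. We first describe the scheduler and state its guarantee, then derive its constraints, and finally combine it with DDE.

\subsection{The Scheduler and Its Guarantee}
A sequence of disjoint sets $X_1,\dots,X_q$ is \emph{ordered} if $u\in X_i$, $v\in X_j$ and $u\prec v$ imply $i\le j$. Replacing one of the sets by an ordered partition of it keeps the sequence ordered. Empty sets are always discarded.

POE is specified by an ordered partition of $V$ into \emph{phases} $X_1,\dots,X_q$, where no antichain within a phase has more than $m_k$ tasks of any type $k$. A task starts as soon as its ancestors and all earlier phases have finished:
\begin{equation}\label{eq:poe}
A(F)=\bigcup_{i:\ X_1,\dots,X_{i-1}\subseteq F}\{v\in X_i:\ u\in F\text{ for all }u\prec v\}.
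\end{equation}
This is an enabling rule. Properties (A1) and (A2) are clear. If $X_i$ is the first phase not contained in $F$, then $A(F)\setminus F$ is the set of minimal tasks of $X_i\setminus F$, which gives (A3) and (A4). At run time, POE needs only a counter of unfinished predecessors for each task and a counter for the current phase.

For an integer $d\ge1$, put
\[
\rho_d(\Lambda)=4\,\Lambda^{1+1/d}\,(10\lambda)^{d+1}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Fix any DAG, platform and allocation pattern with $\Lambda>0$, and any integer $d\ge1$. A deterministic polynomial-time algorithm, which does not use the execution times, computes phases for which POE is strictly TA-free and
\[
\RT(x)\le\rho_d(\Lambda)\,L(x)\le\rho_d(\Lambda)\,\OPT(x)
\]
for all positive $x$. For a suitable $d$,
\begin{equation}\label{eq:best}
\rho_d(\Lambda)\le400\,\lambda^2\,\Lambda\cdot4^{\sqrt{\log\Lambda\,\log(10\lambda)}}=\Lambda\,n^{o(1)}.
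\end{equation}
\end{theorem}

If $\Lambda=0$, the single phase $V$ is allowed and gives $\RT(x)=L(x)$. For bounded $\Lambda$, the choice $d=1$ gives slowdown $O(\log^2n)$.

\subsection{Deriving the Phases}
Partition the tasks of each type $k$ into $w_k$ chains, called \emph{lanes}. Give each such lane $C$ the weight $\mu(C)=1/m_k$ if $k$ is oversubscribed, and weight $0$ otherwise. The \emph{volume} $\vol(X)$ of a set $X$ is the total weight of the lanes that meet $X$.

Volume is monotone and subadditive, $\vol(V)=\Lambda$, and a single task has volume at most $1$. A set of volume at most $1$ meets at most $m_k$ lanes of each oversubscribed type $k$, so it may serve as a phase.

Write $\dn B$ for the set of tasks in $B$ together with their ancestors, and $\up B$ for the set of tasks in $B$ together with their descendants. An \emph{ideal} of $Y$ is a set $I\subseteq Y$ with $Y\cap\dn I=I$. Let $\cut_Y(I)$ be the total weight of the lanes that meet both $I$ and $Y\setminus I$. Then
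\begin{equation}\label{eq:cut}
\vol(I)+\vol(Y\setminus I)=\vol(Y)+\cut_Y(I).
\end{equation}

Let $B$ be an antichain, so that $\dn B\setminus B$ is the set of ancestors of its tasks. A lane \emph{crosses $B$ in $Y$} if its intersection with $Y$ contains a task in $\dn B$ and a task outside $\dn B\setminus B$. The two tasks may coincide. Let $\chi_B(Y)$ be the total weight of the lanes that cross $B$ in $Y$. Clearly $\chi_B(Y)\le\vol(Y)$.

The next two lemmas are proved in the appendix.

\begin{lemma}[Each lane crosses once]\label{lem:cross}
If $Y_1,\dots,Y_q$ is an ordered sequence of subsets of $X$, then $\sum_i\chi_B(Y_i)\le\chi_B(X)$ for every antichain $B$.
\end{lemma}

\begin{lemma}[Peeling]\label{lem:peel}
Let $\theta>0$, and suppose $\vol(Z\cap\dn v)\le\theta/2$ for all $v\in Z$. Then an ordered partition of $Z$ into at most $1+2\lambda\vol(Z)/\theta$ sets of volume at most $\theta$ can be computed in polynomial time. The same holds with $\up v$ in place of $\dn v$.
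\end{lemma}

The following procedure splits a set into \emph{cells} of volume at most a given $\theta\ge1$. Call a task $b\in Y$ \emph{central in $Y$} if both $Y\cap\dn b$ and $Y\cap\up b$ have volume greater than $\theta/2$.

\medskip\noindent\textbf{Procedure} \textsc{Split}$(X,\theta)$. If $\vol(X)\le\theta$, output $X$ as one cell. Otherwise perform three steps.
\begin{enumerate}
\item \emph{Cut.} Maintain an ordered partition of $X$ into \emph{parts}, initially $X$ alone. Look for a part $Y$, a central task $b$ of $Y$ whose lane has weight at most $\theta/8$, and an ideal $I$ of $Y$ such that
\[
b\text{ is maximal in }I\quad\text{and}\quad\cut_Y(I)\le\theta/8.
\]
Replace $Y$ by $I,\ Y\setminus I$. Repeat until no such choice exists.
\item \emph{Peel.} In each final part $Y$, let
\begin{align*}
Y^-&=\{v\in Y:\vol(Y\cap\dn v)\le\theta/2\},\\
Y^+&=\{v\in Y\setminus Y^-:\vol(Y\cap\up v)\le\theta/2\},
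\end{align*}
and let $Y^0$ be the set of central tasks. Replace $Y$ by $Y^-,Y^0,Y^+$. Partition $Y^-$ and $Y^+$ into cells by Lemma~\ref{lem:peel}.
\item \emph{Recurse.} List each $Y^0$ in topological order and divide the list into two halves whose sizes differ by at most one. Call \textsc{Split} on each nonempty half, with the same $\theta$.
\end{enumerate}
The cells are output in the resulting order.

The idea is that an antichain can enter a recursive call only through a central task. After Step 1, doing so uses up a fixed amount of its crossing weight.

\subsection{Formal Proof of the Guarantee}
We first analyze one application of the procedure.

\begin{lemma}[One refinement]\label{lem:split}
Let $\theta\ge1$, $r\ge1$ and $\vol(X)\le r\theta$. In polynomial time, \textsc{Split}$(X,\theta)$ outputs an ordered partition of $X$ into cells of volume at most $\theta$. Every antichain $B$ meets at most
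\[
10\lambda r\left(1+\frac{16\lambda\,\chi_B(X)}{\theta}\right)
\]
of these cells.
\end{lemma}
\begin{proof}
\emph{Validity.} The sets $Y^-$ and $Y^-\cup Y^0$ are ideals of $Y$, because volume is monotone. So every replacement made by the procedure is ordered. The sets $Y^-$ and $Y^+$ satisfy the two versions of the hypothesis of Lemma~\ref{lem:peel}.

A call at recursion depth $i\ge0$ has at most $\lceil n/2^i\rceil$ tasks, and a call on one task returns at once. Hence Step 1 is reached at no more than $\lambda$ different depths. The input of every call has volume at most $r\theta$.

\emph{Cells output directly by one call.} Consider a cut in Step 1. The set $I$ contains $Y\cap\dn b$, and $Y\setminus I$ contains $(Y\cap\up b)\setminus\{b\}$. So both have volume greater than $3\theta/8$. By~\eqref{eq:cut}, the cut does not increase
\[
\Phi=\sum_{\text{parts }Y}\bigl(\vol(Y)-\theta/8\bigr),
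\]
and thus $\Phi\le r\theta$ throughout. Each term exceeds both $\theta/4$ and $\frac23\vol(Y)$. Therefore there are at most $4r$ final parts, of total volume at most $\frac32r\theta$. By Lemma~\ref{lem:peel}, Step 2 outputs at most
\[
\sum_Y2\left(1+\frac{2\lambda\vol(Y)}{\theta}\right)\le8r+6\lambda r\le10\lambda r
\]
cells. The same bound covers a call that returns at once.

\emph{Calls met by $B$.} Call a final part $Y$ \emph{active} if $B$ contains a central task $b$ of $Y$. We claim that an active part satisfies $\chi_B(Y)>\theta/8$.
\begin{itemize}
\item Suppose the lane of $b$ has weight greater than $\theta/8$. This lane crosses $B$ in $Y$, with $b$ as both witnesses, and the claim follows.
\item Otherwise, let $I=Y\cap\dn B$. This is an ideal of $Y$, and $b$ is maximal in it because $B$ is an antichain. Step 1 has stopped, so $\cut_Y(I)>\theta/8$. Every lane that meets both $I$ and $Y\setminus I$ crosses $B$ in $Y$, and the claim follows again.
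\end{itemize}
The final parts of all calls at one depth form an ordered sequence of subsets of $X$. By Lemma~\ref{lem:cross}, at most $8\chi_B(X)/\theta$ of them are active.

Apart from the first call, a call whose input meets $B$ is one of the at most two calls made for an active part. So at most $1+16\lambda\chi_B(X)/\theta$ calls have an input that meets $B$. Each cell that meets $B$ is output directly by one of these calls. This proves the bound.

\emph{Running time.} Calls at one depth have disjoint inputs, so there are $O(n\lambda)$ calls and cuts. It remains to minimize $\cut_Y(I)$ for given $Y$ and $b$. If $\alpha_C$ and $\omega_C$ are the first and last tasks of lane $C$ in $Y$, then
\[
\cut_Y(I)=\sum_{C:\,C\cap Y\ne\emptyset}\mu(C)\bigl(\mathbf 1[\alpha_C\in I]-\mathbf 1[\omega_C\in I]\bigr).
\]
The ideals in which $b$ is maximal are the sets $(Y\cap\dn b)\cup J$, where $J$ is an ideal of the set of tasks in $Y$ incomparable with $b$. Minimizing a linear function over the ideals of a partial order takes one minimum-cut computation~\cite{picard}.
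\end{proof}

A single application with $\theta=1$ would give a bound quadratic in $\Lambda$. To obtain an almost linear bound, we lower the volume gradually and use Lemma~\ref{lem:cross} again at each scale.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\lceil\Lambda^{1/d}\rceil$ and $D=\lceil\log_r\Lambda\rceil$. Since $\Lambda>1$,
\[
2\le r\le2\Lambda^{1/d},\qquad1\le D\le d,\qquad\Lambda\le r^D\le r\Lambda.
\]
Start with the partition $\Pi_0=(V)$. For $j=1,\dots,D$, obtain $\Pi_j$ by applying \textsc{Split} with $\theta=r^{D-j}$ to every set of $\Pi_{j-1}$. The sets of $\Pi_D$ have volume at most $1$, and we take them as the phases. Since $D\le\lceil\log n\rceil$, this takes polynomial time. POE is strictly TA-free by Theorem~\ref{thm:free}.

\emph{Phases met by an antichain.} Let an antichain $B$ meet $N_j$ sets of $\Pi_j$. Lemma~\ref{lem:cross} gives $\sum_{X\in\Pi_{j-1}}\chi_B(X)\le\Lambda$. Summing Lemma~\ref{lem:split} over the sets of $\Pi_{j-1}$ that meet $B$, we get
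\[
N_j\le10\lambda r\left(N_{j-1}+\frac{16\lambda\Lambda}{r^{D-j}}\right),\qquad N_0\le1.
\]
Unrolling this recurrence and using $\lambda\ge2$ yields
\begin{align}
N_D&\le(10\lambda r)^D+16\lambda r\Lambda\sum_{i=1}^D(10\lambda)^i\notag\\
&\le r\Lambda\,(10\lambda)^D(1+17\lambda)\notag\\
&\le2r\Lambda\,(10\lambda)^{D+1}\le\rho_d(\Lambda).\label{eq:meet}
\end{align}

\emph{Response time.} Fix $x$, and let $P_i$ be a chain of largest total execution time within phase $X_i$. Under~\eqref{eq:poe}, the duration of that phase is exactly the total execution time of $P_i$. Hence $\RT(x)=\sum_{v\in U}x_v$, where $U=\bigcup_iP_i$.

An antichain in $U$ contains at most one task from each phase. By~\eqref{eq:meet}, $U$ therefore has width at most $\rho_d(\Lambda)$. By Dilworth's theorem, $U$ is a union of at most $\rho_d(\Lambda)$ chains of the original DAG. Each of them has total execution time at most $L(x)$, so $\RT(x)\le\rho_d(\Lambda)L(x)$.

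\emph{Choice of $d$.} Put $a=\log\Lambda$, $b=\log(10\lambda)$ and $d=\lceil\sqrt{a/b}\,\rceil$. Then $\Lambda^{1/d}\le2^{\sqrt{ab}}$ and $(10\lambda)^{d+1}\le(10\lambda)^2\,2^{\sqrt{ab}}$. Together with $\Lambda\le n$, this gives~\eqref{eq:best}.
\end{proof}

\subsection{Keeping the Response Time of DDE}
POE ignores the WCETs, so a DDE order tuned to them may have a smaller WCRT. The two can be combined, because a union of enabling rules is still monotone. Fix a pattern with $K\ge1$ oversubscribed types and an order $O$. Let $\RT_O(x)$ be the response time of the corresponding DDE scheduler. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:half}
If each oversubscribed type is reduced to $\lceil m_k/2\rceil$ instances, DDE with order $O$ has response time at most $(2K+1)\RT_O(x)$.
\end{lemma}

\begin{theorem}\label{thm:both}
For every $d\ge1$, the following strictly TA-free schedulers can be constructed in polynomial time.
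\begin{itemize}
\item[(i)] If each oversubscribed type has at least two instances, there is a scheduler on the same platform such that, for all $x$,
\[
\RT(x)\le\min\{(2K+1)\RT_O(x),\ \rho_d(3\Lambda)L(x)\}.
\]
\item[(ii)] If $0<\varepsilon\le1$ and each oversubscribed type receives $\lceil\varepsilon m_k\rceil$ extra instances, there is a scheduler that finishes no task later than the given DDE scheduler and satisfies $\RT(x)\le\rho_d(\Lambda/\varepsilon)L(x)$ for all $x$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), let $A_1$ be the DDE rule for $\lceil m_k/2\rceil$ instances of each oversubscribed type. Let $A_2$ be the POE rule for $\lfloor m_k/2\rfloor\ge m_k/3$ instances. Both rules keep all instances of the other types. The oversubscription for $A_2$ is at most $3\Lambda$.

Put $A(F)=A_1(F)\cup A_2(F)$. Properties (A1), (A2) and (A4) are inherited. Property (A3) holds by addition for the oversubscribed types, and automatically for the others. So Theorem~\ref{thm:free} applies. By Lemma~\ref{lem:cmp}, $A$ finishes every task no later than $A_1$ alone and no later than $A_2$ alone. Lemma~\ref{lem:half} and Theorem~\ref{thm:main} give the bound.

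For (ii), use the same union, with $m_k$ instances for $A_1$ and $\lceil\varepsilon m_k\rceil$ instances for $A_2$.
\end{proof}

\section{Evaluation}\label{sec:eval}
We evaluate Theorem~\ref{thm:main} against lower bounds, first on two processor types and then on one.

In both constructions each task has one eligible type and an execution-time interval $[1,H]$. Given $\varepsilon>0$, fix an integer $Q\ge n/\varepsilon$. The bad executions give time $Q$ to some \emph{long} tasks and time $1$ to all others. The long tasks will form an antichain that fits on the platform. One can run their ancestors one at a time, then all long tasks together, and then the remaining tasks one at a time. Hence
\begin{equation}\label{eq:opt}
\OPT(x)\le Q+n\le(1+\varepsilon)Q.
\end{equation}
For a set $Z$ of tasks, let $e^Z$ be the vector that equals $H$ on $Z$ and $1$ elsewhere.

\subsection{Two Processor Types}
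\begin{theorem}\label{thm:lower}
For all integers $g\ge1$, $T\ge2$ and every $\varepsilon>0$, there is a two-type system with $\Lambda=T$, width $w=gT$ and $n=2w^2$ tasks on which:
\begin{itemize}
\item[(i)] every monotone scheduler has slowdown at least $\Lambda/(1+\varepsilon)$;
\item[(ii)] DDE has slowdown at least $g\Lambda/(1+\varepsilon)$ under every start order.
\end{itemize}
\end{theorem}
\begin{proof}
The DAG consists of $w$ independent chains
\[
a_{c,1}\prec b_{c,1}\prec a_{c,2}\prec\dots\prec a_{c,w}\prec b_{c,w},\qquad1\le c\le w.
\]
The $a$-tasks run on a CPU type with $w$ instances, and the $b$-tasks on an accelerator type with $g$ instances. Thus $\Lambda=T$. Let $H=wQ$. Both parts of the proof make one $a$-task long in each chain, so~\eqref{eq:opt} applies.

\emph{(i)} Let $G_1$ be the set of all chains. For $i=1,\dots,T$, put $Z_i=\{b_{c,i}:c\in G_i\}$. In execution $e^{Z_i}$, at most $g$ tasks of $Z_i$ start before $H$, since none of them finishes before $H$. Choose a set $S_i\subseteq G_i$ of exactly $g$ chains that includes the chains of all those tasks, and put $G_{i+1}=G_i\setminus S_i$.

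Let $x$ make $a_{c,i}$ long for all $c\in S_i$ and $1\le i\le T$. Define
\[
\varphi_i=\min_{c\in S_i}f_{a_{c,i}}(x).
\]
We claim that, under $x$, no task of $Z_i$ starts before $\min\{\varphi_i,H\}$. Otherwise, let $b_{c,i}$ be a task of $Z_i$ that starts first, at a time $t<\min\{\varphi_i,H\}$. Then $c\notin S_i$, because $a_{c,i}$ has finished before $\varphi_i$.

No task of $Z_i$ has finished by time $t$. By (P), we may raise all their execution times to $H$ without moving the start of $b_{c,i}$. The raised vector is at least $e^{Z_i}$. By monotonicity, $b_{c,i}$ starts before $H$ under $e^{Z_i}$. This forces $c\in S_i$, a contradiction.

For $c\in S_{i+1}$, the long task $a_{c,i+1}$ follows a task of $Z_i$. So $\varphi_{i+1}\ge\min\{\varphi_i,H\}+Q$. Since $\varphi_1\ge Q$ and $H\ge TQ$, we obtain $\RT(x)\ge\varphi_T\ge TQ$.

\emph{(ii)} For $i=1,\dots,w$, choose among the chains not yet chosen the chain $c_i$ whose task $b_{c_i,i}$ comes first in the start order. Make $a_{c_i,i}$ long. The task $b_{c_{i+1},i}$ starts no earlier than $b_{c_i,i}$, and hence only after $a_{c_i,i}$ has finished. Its successor is the next long task. So the $w$ long tasks execute one after another, and $\RT(x)\ge wQ$.
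\end{proof}

Part (i) shows that the dependence on $\Lambda$ in Theorem~\ref{thm:main} is optimal up to the factor $n^{o(1)}$. This holds even against schedulers that use clocks and know the intervals. Part (ii) shows that DDE can attain the trivial bound $w$. For $T=2$, its slowdown is $\Omega(\sqrt n)$, while Theorem~\ref{thm:main} guarantees $O(\log^2n)$ on every system with $\Lambda=2$.

\subsection{Identical Processors}
On identical processors, greedy scheduling has slowdown below $2$~\cite{graham}. No constant bound is possible for strictly TA-free schedulers.

\begin{theorem}\label{thm:homog}
For all $m\ge2$ and $\varepsilon>0$, there is a system with $m$ identical processors and $(2m+2)^{\lceil\log m\rceil}$ tasks on which every monotone scheduler has slowdown at least $m/(1+\varepsilon)$.
\end{theorem}
\begin{proof}
Let $H=mQ$ and fix a monotone scheduler. Say that $a$ \emph{holds} $b$ if $s_b(e^{\{a\}})\ge H$. We use two facts.

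First, if $a$ holds $b$, then
\begin{equation}\label{eq:hold}
s_b(x)\ge\min\{H,f_a(x)\}\qquad\text{for all }x.
\end{equation}
Otherwise, (P) lets us raise $x_a$ to $H$ without moving the start of $b$, and monotonicity gives $s_b(e^{\{a\}})<H$.

Second, let $a_0,\dots,a_m,b_0,\dots,b_m$ be distinct tasks with $a_i\prec b_j$ for all $i\ne j$. Then some $a_i$ holds $b_i$. Suppose not, and put $Z=\{b_0,\dots,b_m\}$. Under $e^{\{a_i\}}$, task $b_i$ starts before $H$, and the other tasks of $Z$ cannot start before $H$. By (P), raising all of $Z$ to $H$ does not move the start of $b_i$. By monotonicity, $s_{b_i}(e^Z)<H$ for every $i$. Thus $m+1$ tasks execute simultaneously under $e^Z$, which is impossible.

Let $\mathcal G_0$ be a single task. Build $\mathcal G_{h+1}$ from $2m+2$ copies $U_0,\dots,U_m,U'_0,\dots,U'_m$ of $\mathcal G_h$, by making all of $U_i$ precede all of $U'_j$ whenever $i\ne j$. The DAG is $\mathcal G_{\lceil\log m\rceil}$.

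We show by induction that each copy of $\mathcal G_h$ in this construction contains a sequence of $2^h$ pairwise incomparable tasks, each of which holds the next. For the inductive step, let $a_i$ be the last task of the sequence in $U_i$, and $b_i$ the first task of the sequence in $U'_i$. Some $a_i$ holds $b_i$. No task of $U_i$ is comparable with a task of $U'_i$, so these two sequences can be concatenated.

Finally, make the first $m$ tasks of the full sequence long. By~\eqref{eq:hold}, the $j$th of them finishes no earlier than $jQ$. Hence $\RT(x)\ge mQ$, and~\eqref{eq:opt} completes the proof.
\end{proof}

The factor $m$ is tight, since a scheduler that always keeps one processor busy has slowdown at most $m$.

\section{Related Work}
Graham~\cite{graham} analyzed anomalies and performance bounds for list scheduling, and Jaffe~\cite{jaffe} gave bounds for typed tasks. Manacher~\cite{manacher} stabilized list schedules by adding precedence constraints. TA-free dynamic schedulers for homogeneous platforms were later given in~\cite{lazy,chen,dai}. The closest work is that of Zhu et al.~\cite{zhu}, whose model and first constraint we use. A subsequent paper~\cite{zhu2} removes anomalies from end-to-end latency on a single core, which is a different problem.

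Monotone policies were studied earlier in stochastic project scheduling. Igelmund and Radermacher~\cite{ir} introduced preselective policies, and Radermacher~\cite{rad} related them to monotonicity. M\"ohring and Stork~\cite{ms} introduced linear preselective policies and represented preselective policies by AND/OR constraints. Enabling rules are a form of this idea, and with its types fixed, DDE is a job-based priority policy in that terminology. POE itself only adds precedence constraints, so its TA-freedom is of a classical kind. What is new is the construction of constraints with a near-optimal guarantee for all execution times, together with the lower bounds. We know of no earlier guarantee of this kind.

Sun et al.~\cite{egs} add edges to reduce the width of a DAG to the number of processors. They use reinforcement learning and work with a given WCET vector. Salamon and Galpin~\cite{sg} study the slowdown caused by adding constraints that make a task graph series-parallel.

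Several proof ideas have precedents. Cutting along sparse cuts and charging the remainder to its connectivity is the scheme of expander and hierarchical decompositions~\cite{kvv,racke}. The harmonic bound in Lemma~\ref{lem:peel} is a deterministic form of the argument for least-element lists~\cite{cohen}. The gadget in Theorem~\ref{thm:homog} is the standard example from the dimension theory of partial orders~\cite{dm}.

\section{Conclusion}
Strict TA-freedom does not require a total start order. For any fixed allocation pattern, a phase order computed in polynomial time provides it with slowdown at most $\max\{1,\Lambda\}\,n^{o(1)}$, and a factor $\Lambda$ is unavoidable for deterministic schedulers. The results are worst-case bounds with large constants, and we have not tested POE experimentally. It remains open whether the factor $n^{o(1)}$ can always be made polylogarithmic, and whether Theorem~\ref{thm:both}(i) extends to oversubscribed types with one instance.

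\appendix
\begin{proof}[Proof of Lemma~\ref{lem:cmp}]
Use induction over the tasks in (b), in order of their start times in $S$. Let $v$ be such a task and $t=s_v^S\ge0$. Execution times are positive, so every task in $F^S(t)$ started in $S$ strictly before $t$. By (a) or the induction hypothesis, it has also finished in the run by time $t$. By (b) and (A2), $v$ is enabled in the run at time $t$, so it starts no later than $t$. It takes no longer than in $S$, so it also finishes no later.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
A lane that crosses $B$ in some $Y_i$ also crosses $B$ in $X$. So it suffices to show that no lane crosses $B$ in both $Y_i$ and $Y_j$ with $i<j$. Such a lane would contain a task $u\in Y_i$ outside $\dn B\setminus B$ and a task $v\in Y_j\cap\dn B$. The lane is a chain and the sequence is ordered, so $u\prec v$. Then $u$ is an ancestor of a task of $B$. As $B$ is an antichain, $u\in\dn B\setminus B$, a contradiction.
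\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Let $p=|Z|$ and $J_p=Z$. For $i=p,\dots,1$, suppose $J_i\subseteq Z$ has $i$ tasks. For $v\in J_i$, define
\[
E_i(v)=(Z\cap\dn v)\setminus\dn(J_i\setminus\{v\}).
\]
A lane meets at most one of these $i$ sets. Indeed, suppose $u\preceq u'$ with $u\in E_i(v)$, $u'\in E_i(v')$ and $v\ne v'$. Then $u\preceq v'$, which contradicts $u\in E_i(v)$.

We can therefore choose $v_i\in J_i$ with $\vol(E_i(v_i))\le\vol(Z)/i$. Put $Z_i=E_i(v_i)$ and $J_{i-1}=J_i\setminus\{v_i\}$. The sets $Z_i$ are disjoint, and $Z_1\cup\dots\cup Z_i=Z\cap\dn J_i$ is an ideal of $Z$. So $Z_1,\dots,Z_p$ is an ordered partition of $Z$. Each $Z_i$ has volume at most $\theta/2$ by hypothesis, and
\[
\sum_i\vol(Z_i)\le\vol(Z)\sum_{i=1}^p\frac1i\le\lambda\vol(Z).
\]
Merge consecutive sets $Z_i$ into groups, closing a group as soon as the sum of its volumes exceeds $\theta/2$. Every group has volume at most $\theta$. At most $2\lambda\vol(Z)/\theta$ groups are closed, and at most one remains open.

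For the version with $\up v$, reverse the partial order and then reverse the resulting sequence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Number the tasks according to $O$. Let $s_i$ and $s'_i$ be their DDE start times on the original and the reduced platform, with $s_0=s'_0=0$. Call an instant \emph{saturated} if, in the reduced run, all instances of some oversubscribed type are busy. Let $\psi(t)$ be the amount of unsaturated time in $[0,t]$. We prove $\psi(s'_i)\le s_i$ by induction on $i$.

Let $t$ be the latest of $s'_{i-1}$ and the finish times of the ancestors of task $i$ in the reduced run. During $[t,s'_i)$, task $i$ waits only for an instance. This can happen only for an oversubscribed type, since task $i$ and the executing tasks form an antichain. Hence $\psi(s'_i)=\psi(t)$.

If $t=s'_{i-1}$, then $\psi(t)\le s_{i-1}\le s_i$. Otherwise $t=s'_j+x_j$ for an ancestor $j$ of $i$, and
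\[
\psi(t)\le\psi(s'_j)+x_j\le s_j+x_j\le s_i.
\]
This completes the induction. Applying it to the task that finishes last shows that the reduced run has at most $\RT_O(x)$ unsaturated time.

Let $W_k$ be the total execution time of the tasks of type $k$. All instances of an oversubscribed type $k$ are busy in the reduced run for a time of at most
\[
W_k/\lceil m_k/2\rceil\le2W_k/m_k\le2\,\RT_O(x).
\]
Summing over the $K$ oversubscribed types gives the bound.
\end{proof}

\end{document}
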